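# Ridge Rerandomization without Normality: A Finite-Sample Covariance Formula in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge rerandomization was designed for experiments with many or highly collinear covariates. Its covariance formula, however, assumes that the covariate mean differences are jointly Normal, which has been justified only when there are far fewer covariates than units. We remove this assumption. We give a formula for the covariance matrix of the whole assignment vector, with a finite-sample error bound in operator norm that does not involve the number of covariates. The formula gives the variance of the treatment effect estimator for arbitrary potential outcomes. For $N$ units with Gaussian covariates of any dimension and any correlation, and a criterion of at least logarithmic effective rank, the error is at most $\log(1/p)/N$ up to logarithmic factors. Here $p$ is the acceptance probability, which may be exponentially small in the effective rank. A lower bound shows that this rate is sharp up to logarithmic factors. We also prove that, under Normality, every positive ridge parameter improves on Mahalanobis rerandomization in every unitarily invariant norm.

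## 1 Introduction

A single random assignment can leave the treatment and control groups with quite different covariates. Rerandomization avoids this by discarding assignments that fail a balance criterion. Morgan and Rubin (2012) developed its theory for the Mahalanobis distance. Branson and Shao (2021) added a ridge penalty to that distance, so that balance is concentrated on the leading principal components. Their main theorem gives the covariance of the covariate mean differences under this design. From it they deduce that the treatment effect is estimated at least as precisely as under complete randomization.

These results assume exact Normality of the mean differences. Building on Li, Ding and Rubin (2018), Lu et al. (2023) and Schindl and Branson (2024) justified such formulas asymptotically for general quadratic criteria, with the number $K$ of covariates fixed. For growing $K$, the closest work we know is Wang and Li (2022). Their Berry–Esseen bound covers all convex acceptance regions, but it requires $K=o(N^{2/7})$ and has to be divided by the acceptance probability. Recent bounds for independent sums improve the dependence on dimension (Ling, 2026; Zhilova, 2026), but they still involve moments that grow with $K$. Thus the settings that motivate ridge rerandomization, where $K$ is comparable to or larger than $N$, have not been covered.

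We prove a covariance formula that covers these settings and does not rest on a Normal approximation of the mean differences. It differs from the formula of Branson and Shao in two ways: the matrix of the criterion is recentered to have zero diagonal, and the variance factors are computed from the exact randomization distribution of the criterion. The new formula shows that ridge rerandomization can increase variance even when the outcome is exactly linear in the covariates. Separately, for standardized covariates, we answer Branson and Shao's question of whether some positive penalty improves on the Mahalanobis distance.

Section 2 fixes notation and Section 3 reviews the Normal theory. Section 4 states our results, and Section 5 specializes them to Gaussian covariates. Section 6 discusses what remains open. Proofs are in the Appendix.

## 2 Notation

There are $N\ge4$ units, half of which are treated. Covariates and potential outcomes $Y_i(1),Y_i(0)$ are fixed. Let $s_i=1$ for treated units and $s_i=-1$ for controls. Under complete randomization, $s$ is uniform on the sign vectors with $\mathbf 1^\top s=0$. Its covariance is $\frac N{N-1}P$, where $P=I-\mathbf 1\mathbf 1^\top/N$.

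Let $X$ be the $N\times K$ matrix of centered covariates. Then
$$\bar x_T-\bar x_C=\frac2NX^\top s,\qquad \Sigma=\operatorname{Cov}(\bar x_T-\bar x_C)=\frac{4X^\top X}{N(N-1)}=\Gamma\operatorname{Diag}(\lambda_{1:K})\Gamma^\top,$$
with $\Gamma$ orthogonal and $\lambda_1\ge\dots\ge\lambda_K\ge0$. Let $\tau$ be the average treatment effect and $\hat\tau$ the mean-difference estimator. Then $\hat\tau-\tau=\frac2Ns^\top\tilde Y$, where $\tilde Y=P\{Y(1)+Y(0)\}/2$.

For a matrix $A$, we write $A_{i\bullet}$ for its $i$-th row, $\|A\|$ for its operator norm and $\|A\|_F$ for its Frobenius norm. Functions of symmetric matrices act on eigenvalues, and $\preceq$ is the positive semi-definite order. The positive constants $c,C$ may change between occurrences.

## 3 Review of Ridge Rerandomization

Fix $\lambda\ge0$ such that $\Sigma+\lambda I$ is invertible. Ridge rerandomization conditions on $M_\lambda\le a_\lambda$, where
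$$M_\lambda=(\bar x_T-\bar x_C)^\top(\Sigma+\lambda I)^{-1}(\bar x_T-\bar x_C).$$
Let $p=\mathbb P(M_\lambda\le a_\lambda)$ and $w_k=\lambda_k/(\lambda_k+\lambda)$. By symmetry, $s$ has conditional mean zero and $\hat\tau$ is unbiased.

Suppose that $\bar x_T-\bar x_C\sim\mathcal N(0,\Sigma)$ with $\Sigma$ nonsingular. Theorem 4.2 of Branson and Shao (2021) states that
$$\operatorname{Cov}(\bar x_T-\bar x_C\mid M_\lambda\le a_\lambda)=\Gamma\operatorname{Diag}\big((\lambda_kd_{k,\lambda})_k\big)\Gamma^\top,\qquad d_{k,\lambda}=\mathbb E\Big[Z_k^2\,\Big|\,\sum_jw_jZ_j^2\le a_\lambda\Big],\tag{1}$$
where the $Z_j$ are independent standard Normal variables. For $\lambda=0$, all the factors equal the constant $v_a$ of Morgan and Rubin (2012).

Their Theorem 4.3 further assumes an additive effect and independence between the residual and covariate mean differences. It concludes that the variance of $\hat\tau$ cannot increase. They also conjecture that $d_{1,\lambda}\le\dots\le d_{K,\lambda}$. They leave open whether some $\lambda>0$ makes the average variance ratio of the $K$ covariates smaller than $v_a$.

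## 4 Ridge Rerandomization without Normality

### 4.1 Properties of the Balance Criterion

For $b\in\mathbb R$, define
$$d(b)=\frac{\mathbb P(M_\lambda+b\chi_2^2\le a_\lambda)}{\mathbb P(M_\lambda\le a_\lambda)},\tag{2}$$
where the chi-squared variable is independent of $M_\lambda$. This function is nonincreasing and $d(0)=1$.

**Lemma 4.1 (Variance factors under Normality).** *Under the assumptions of (1), $d_{k,\lambda}=d(w_k)$.*

Definition (2) also makes sense without Normality. Except in Section 4.3, we compute it from the exact randomization distribution of $M_\lambda$.

Next, write $M_\lambda=s^\top Hs$ with $H=4N^{-2}X(\Sigma+\lambda I)^{-1}X^\top$. The nonzero eigenvalues of $H$ are the nonzero numbers $(1-1/N)w_k$, and the corresponding eigenvectors are the principal component scores. Since $s_i^2=1$, the diagonal of $H$ only adds a constant to $M_\lambda$. We remove it by setting
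$$B_{ii}=0,\qquad B_{ij}=H_{ij}+\frac{H_{ii}+H_{jj}}{N-2}-\frac{\operatorname{tr}H}{(N-1)(N-2)}\quad(i\ne j).\tag{3}$$

**Lemma 4.2 (Recentering).** *We have $B\mathbf 1=0$ and $M_\lambda=\mathbb EM_\lambda+s^\top Bs$.*

Both lemmas are proved in Section 7.1. We assume $B\ne0$, since otherwise $M_\lambda$ is constant. Let $-b_-<0$ be the smallest eigenvalue of $B$, and put
$$r=\frac{\|B\|_F^2}{\|B\|^2},\qquad r_-=\frac{\|B\|_F^2}{b_-^2},\qquad \iota=\frac{\max_i\|B_{i\bullet}\|^2}{\|B\|_F^2},\qquad \epsilon=\iota+\frac{(\sum_{i,j}B_{ij}^4)^{1/2}}{\|B\|_F^2}.$$
Thus $r$ is the effective rank of the criterion, and $\iota$ is the largest influence of one unit. We always have $r\le r_-$, $1/N\le\iota\le1/r$ and $\epsilon\le2\sqrt\iota$.

### 4.2 Covariance Structure

Write $\ell=\log(e/p)$ and $L=\log(1/\epsilon)$, and let
$$\mathcal E=\big\|\operatorname{Cov}(s\mid M_\lambda\le a_\lambda)-P\,d(B)\big\|.$$

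**Theorem 4.1 (Covariance structure in finite samples).** *Let $N$, $K$, $X$ and $\lambda$ be arbitrary, and let $0<p\le1/2$.*

*(i) There is an absolute constant $C$ such that $\mathcal E\le C\epsilon^{1/20}/p$.*

*(ii) For each $\kappa\ge1$ there are constants $c,C_1,C$, depending only on $\kappa$, such that if*
$$\ell\le\min\{\kappa r,\ c\,r_-,\ c/\epsilon\},\tag{4}$$
*then*
$$\mathcal E\le\begin{cases}C\,\ell\,\epsilon\,L^{3/2}&\text{if }r\ge C_1L,\\ C\,\epsilon^{1/21}&\text{if }r<C_1L.\end{cases}$$

The proof is in Sections 7.2 and 7.3. It uses only the symmetry of $H$ and $H\mathbf 1=0$, so the theorem holds for every quadratic balance criterion. For fixed $p$, the error vanishes whenever $\iota\to0$. In particular, it vanishes whenever $r\to\infty$, with no condition on leverages or moments.

The identities of Section 2 immediately give finite-sample versions of both theorems of Branson and Shao. Normality, additivity and independence are no longer assumed.

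**Corollary 4.1 (Covariate balance and precision).** *We have*
$$-\mathcal E\,\Sigma\preceq\operatorname{Cov}(\bar x_T-\bar x_C\mid M_\lambda\le a_\lambda)-\frac4{N^2}X^\top d(B)X\preceq\mathcal E\,\Sigma.$$
*For all potential outcomes with $\tilde Y\ne0$,*
$$\left|\frac{\operatorname{Var}(\hat\tau\mid M_\lambda\le a_\lambda)}{\operatorname{Var}(\hat\tau)}-\frac{N-1}N\,\frac{\tilde Y^\top d(B)\tilde Y}{\tilde Y^\top\tilde Y}\right|\le\mathcal E.$$

In high dimensions the effect of rerandomization can itself be small, so the error should be compared with that effect. The next theorem, proved in Section 7.4, bounds both from below.

**Theorem 4.2 (Size of the effect and of the error).** *Assume (4) and $r\ge C_1L$, and let $\delta=\sqrt\ell\,\epsilon L^{3/2}$. The following hold with constants depending only on $\kappa$.*

*(a) Every eigenvalue $b$ of $B$ satisfies $\operatorname{sign}(b)\{1-d(b)\}\ge c\sqrt\ell\,|b|/\|B\|_F-C\delta$.*

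*(b) $\mathcal E\ge c\,\ell\,\iota-C\delta$.*

### 4.3 Comparison with Mahalanobis Rerandomization

Within the Normal model, the benchmark of complete randomization can be replaced by the stronger benchmark $\lambda=0$.

**Theorem 4.3 (Dominance under Normality).** *Under the assumptions of (1), suppose that $\Sigma$ is not a multiple of $I$. Let $\lambda>0$, and let $v_a$ correspond to the same acceptance probability $p\in(0,1)$. Then $d_{1,\lambda}\le\dots\le d_{K,\lambda}$, and the covariance matrix (1) is strictly smaller than $v_a\Sigma$ in every unitarily invariant norm.*

The proof is in Section 7.5. If the covariates have equal variances, the trace norm shows that the average variance ratio is below $v_a$ for every $\lambda>0$. Schindl and Branson (2024) also record the ordering of the factors. They show that the Euclidean distance minimizes the Frobenius norm up to a remainder as $p\to0$.

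### 4.4 Connections to Other Work

Lemma 4.1 extends a classical calculation of Tallis (1963), and (3) is the U-centering of Székely and Rizzo (2014).

To prove Theorem 4.1, we tilt the randomization distribution exponentially, which gives an Ising model with fixed magnetization. We show that its covariance is close to a resolvent of $B$, even for complex tilts, and recover the hard threshold by Fourier inversion. Resolvents also describe the covariance of the Sherrington–Kirkpatrick model (Brennecke et al., 2023) and bound that of the Gram–Schmidt Walk design (Harshaw et al., 2024).

Our variance inequality rests on Anari et al. (2019). Related arguments for fixed magnetization appear in Anari, Koehler and Vuong (2024) and Kumar et al. (2026). The auxiliary Gaussian field in Lemma 7.3 is the Hubbard–Stratonovich transform, as used by Bauerschmidt, Bodineau and Dagallier (2023). That lemma also uses symmetrization as in Götze (1979), and a Poisson comparison in the manner of Halász (1977).

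## 5 Gaussian Covariates

The simulations of Branson and Shao use equicorrelated Gaussian covariates with $K/N$ up to $0.9$. The following result, proved in Section 7.6, allows any dimension and any covariance. Let $H_0=H-\bar hP$, where $\bar h=\operatorname{tr}(H)/(N-1)$.

**Proposition 5.1.** *Let the units have i.i.d. Gaussian covariate vectors, let $\lambda$ be any function of $\Sigma$, and suppose $H_0\neq0$ almost surely. With probability at least $1-C/N$,*
$$\epsilon\le\frac{C\log N}N,\qquad \|B-H_0\|\le\frac{C\log N}N\|H_0\|_F,\qquad r_-\ge c(N-1-K),$$
*where the constants are absolute.*

On this event, suppose that (4) holds and $r\ge C_1\log N$. Then
$$\mathcal E\le C\,\frac{\ell\,(\log N)^{5/2}}N,\qquad\text{and}\qquad \mathcal E\ge c\,\frac\ell N\quad\text{if }\ell\ge C(\log N)^5.$$
By Theorem 4.2(a), $\|d(B)-I\|\ge c\sqrt{\ell/r}\ge c\sqrt{\ell/N}$ for large $N$. Hence the error is negligible relative to this effect whenever $\ell=o(N/\log^5N)$, for every $K$.

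The eigenvalues of $B$ are close to the ridge weights minus their average over all $N-1$ directions, and the negative ones correspond to a loss of precision. Since $\operatorname{tr}B=0$, we have $2Nb_-\ge\operatorname{tr}|B|\ge\sqrt r\,\|B\|_F$. So if $r\ge C\ell\log^5N$, Corollary 4.1 and Theorem 4.2(a) show that the variance of $\hat\tau$ strictly increases when $\tilde Y$ is the bottom eigenvector of $B$. If $X$ has rank $N-1$, this outcome is an exact linear function of the covariates.

## 6 Discussion and Conclusion

The covariance theorem for ridge rerandomization extends to finite samples in every dimension, once the criterion is recentered and its exact distribution is used. The guarantee that variance never increases does not extend, and the eigenvalues of $B$ show in which directions it fails.

Several questions remain. The exponents $1/20$ and $1/21$ have not been optimized. When $\log(1/p)$ is much larger than the effective rank, we have only part (i) of Theorem 4.1. We have kept the equal group sizes of the original theorem, and Theorem 4.3 is proved only in the Normal model.

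## 7 Appendix

### 7.1 Proof of Lemmas 4.1 and 4.2

Multiplying the $\chi_1^2$ density by its argument gives the $\chi_3^2$ density. Hence $\mathbb E[Z_k^2;\sum_jw_jZ_j^2\le a_\lambda]=\mathbb P(\sum_jw_jZ_j^2+w_k\chi_2^2\le a_\lambda)$, which is Lemma 4.1.

Summing (3) over $j$ and using $H\mathbf 1=0$ gives $B\mathbf 1=0$. Since $\sum_{j\ne i}s_is_j=-1$ for every $i$, the difference $s^\top Hs-s^\top Bs$ is constant. Also $\mathbb E\,s^\top Bs=\frac N{N-1}\operatorname{tr}B=0$. This proves Lemma 4.2. ∎

### 7.2 Three Auxiliary Lemmas

Rescale the criterion so that $\|B\|_F=1$. Put $Q=s^\top Bs/2$ and $h=Bs$. Let $\mathbb P_\beta$ have density $e^{-\beta Q}/Z(\beta)$ with respect to complete randomization. This law is invariant under $s\mapsto-s$.

Fix $\kappa'\ge1$. Call $\beta\ge0$ *admissible* if
$$\beta\|B\|\le\kappa',\qquad\beta b_-\le1/8,\qquad(1+\beta)\sqrt\iota\le c_0,$$
where $c_0=c_0(\kappa')$ is sufficiently small. In this subsection $\beta$ is admissible, constants depend only on $\kappa'$, and $\|\cdot\|_q$ is the norm of $L^q(\mathbb P_\beta)$. We write $z=\beta+\mathrm it$, so that $\|(I+zB)^{-1}\|\le8/7$.

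For $F$ defined on $\{\pm1\}^N$, let $D_iF(s)=F(s)-F(s^{(i)})$, where $s^{(i)}$ is $s$ with its $i$-th sign reversed.

**Lemma 7.1 (Variance inequality).** *Every complex-valued $F$ satisfies $\operatorname{Var}_\beta F\le\mathbb E_\beta\sum_i|D_iF|^2$. If $F$ is real and $\sum_i(D_iF)^2\le1$, then $\mathbb E_\beta e^{|F-\mathbb E_\beta F|/2}\le C$.*

*Proof.* We use the following known result. Let $\mu$ be a positive distribution on the $n$-subsets of a finite set. Suppose that, for every $(n-2)$-set $S_0$, the matrix $(\mu(S_0\cup\{i,j\})1_{i\ne j})_{i,j\notin S_0}$ has at most one positive eigenvalue. Then $\mu$ is strongly log-concave (Brändén and Huh, 2020, Theorems 2.25 and 2.30), so its down-up walk has spectral gap at least $1/n$ (Anari et al., 2019, Theorem 1.1). Explicitly, if $S\sim\mu$ and $S'$ is $S$ with a uniformly chosen element deleted, then
$$\operatorname{Var}F(S)\le n\,\mathbb E\operatorname{Var}(F(S)\mid S').\tag{5}$$

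Let $S$ be the treated set. Since $B\mathbf 1=0$, its law is proportional to $\prod_{\{i,j\}\subset S}e^{-4\beta B_{ij}}$. Each matrix above is therefore congruent to a principal submatrix of
$$(e^{-4\beta B_{ij}}1_{i\ne j})_{i,j}=\mathbf 1\mathbf 1^\top-I-4\beta B+E,\qquad 0\le E_{ij}\le16\beta^2B_{ij}^2.$$
Here $-4\beta B\preceq I/2$, and $\|E\|\le16\beta^2\iota\le1/2$ by row sums. The displayed matrix is thus $\preceq\mathbf 1\mathbf 1^\top$, so (5) applies. Its right side is at most $n\mathbb E|F(S)-F(S')|^2$, which proves the first claim.

For the second claim, apply the first to $e^{\theta F/2}$ with $|\theta|\le1/2$. This gives $\mathbb E_\beta e^{\theta F}\le(1-\theta^2)^{-1}(\mathbb E_\beta e^{\theta F/2})^2$. Iterating, as in Aida and Stroock (1994), completes the proof. ∎

In particular, for unit vectors $u$ and real matrices $A$,
$$\mathbb E_\beta e^{|u^\top s|/4}\le C,\qquad\operatorname{Var}_\beta(s^\top As)\le C\|A\|_F^2.\tag{6}$$
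Since $(\log Z)''=\operatorname{Var}_\beta Q$ and $\mathbb E_0Q=0$, it follows that
$$|\mathbb E_\beta Q|\le C\beta,\qquad1\le Z(\beta)\le e^{C\beta^2}.\tag{7}$$

Define $\phi(t)=\mathbb E_\beta e^{-\mathrm itQ}$ and $\Psi(t)=\mathbb E_\beta[ss^\top e^{-\mathrm itQ}]$.

**Lemma 7.2 (Resolvent approximation).** *Let $m=1+|z|$. If $m\sqrt\iota\le c_0$, then*
$$\|\Psi(t)-\phi(t)P(I+zB)^{-1}\|\le Cm^2\iota\,(1+|t|\|B\|).\tag{8}$$
*Moreover,*
$$\mathbb E_\beta Q=\tfrac12\operatorname{tr}\{B(I+\beta B)^{-1}\}+O\big((1+\beta)^2\sqrt\iota\big).\tag{9}$$

*Proof.* Let $u,v\perp\mathbf 1$ be real unit vectors, and put $U=u^\top s$ and $V=v^\top s$.

*Step 1: an exact identity.* For every function $\Phi$ on $\{\pm1\}^N$,
$$\mathbb E_0\sum_{i:s_i=1}(v_i+V/N)\,\Phi(s^{(i)})=0.$$
To see this, fix a set $S'$ of size $N/2-1$ and let $v(S')=\sum_{j\in S'}v_j$. The coefficient of $\Phi(S')$ is proportional to $\sum_{i\notin S'}[v_i+2\{v(S')+v_i\}/N]=0$.

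Add the same identity with treatment and control exchanged, and take $\Phi=Ue^{-zQ}$. Since $Q(s^{(i)})=Q(s)-2s_ih_i$, we obtain
$$\mathbb E_\beta\Big[e^{-\mathrm itQ}\sum_i(s_iv_i+V/N)(U-2s_iu_i)e^{y_i}\Big]=0,\qquad y_i=2zs_ih_i.\tag{10}$$

Let $\omega(y)=e^y-1-y$ and $\Omega_v=\sum_is_iv_i\omega(y_i)$. By (6),
$$\|e^{|y_i|}\|_8\le C,\qquad\|\omega(y_i)\|_4\le Cm^2\|B_{i\bullet}\|^2.\tag{11}$$
The sum in (10) equals
$$2\{U\,v^\top(I+zB)s-u^\top v\}+U\Omega_v-4z\sum_iu_iv_is_ih_i+\Theta,\tag{12}$$
where
$$\Theta=\frac{UV}N\Big(4zQ+\sum_i\omega(y_i)\Big)-2\sum_iu_iv_i\omega(y_i)-\frac{2V}N(U+2zu^\top h+\Omega_u).$$
By (6), (7), (11) and $1/N\le\iota$, we have $\|\Theta\|_1\le Cm^2\iota$.

*Step 2: the term $\Omega_v$.* This term is odd in $s$, so it has mean zero. Reversing $s_j$ changes $y_j$ to $-y_j$, and changes $y_i$ to $y_i-4zs_is_jB_{ij}$ for $i\ne j$. Since $\omega'(y)=y+\omega(y)$, Taylor's theorem gives
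$$D_j\Omega_v=s_jv_j\{\omega(y_j)+\omega(-y_j)\}+8z^2s_jg_j+4zs_j\sum_iB_{ij}v_i\omega(y_i)+O\Big(m^2\sum_iB_{ij}^2|v_i|e^{|y_i|}\Big),$$
where $g_j=\sum_iB_{ij}v_is_ih_i$.

Let $\gamma(t)=\max_i|\mathbb E_\beta[s_ih_ie^{-\mathrm itQ}]|$. Then $\|\mathbb E_\beta g\|\le\|B\|\gamma(0)$. Each $g_j$ is a quadratic form, so (6) gives
$$\sum_j\operatorname{Var}_\beta g_j\le C\sum_iv_i^2\|B_{i\bullet}\|^4\le C\iota^2.$$
The matrix $(B_{ij}^2)$ has norm at most $\iota$. Lemma 7.1 and (11) now yield
$$\|\Omega_v\|_2\le Cm^2\{\iota(1+|t|\|B\|)+\|B\|\gamma(0)\}.$$

*Step 3: closing the estimate.* Let $\Delta(t)=(I+zB)\Psi(t)-\phi(t)P$, whose rows and columns are orthogonal to $\mathbf 1$. By (10) and (12),
$$\|\Delta(t)\|\le C\{m^2\iota(1+|t|\|B\|)+m^2\|B\|\gamma(0)+m\gamma(t)\}.$$
The diagonal of the identity $\Psi B=\Delta B+\phi B-zB\Psi B$, together with $\|\Psi\|\le C$, gives
$$\gamma(t)\le\sqrt\iota\,\|\Delta(t)\|+Cm\iota.$$
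At $t=0$ we have $m\|B\|\le C$. For small $c_0$ the two inequalities then imply $\gamma(0)\le C(1+\beta)\iota$, and so $\|B\|\gamma(0)\le C\iota$. Using them again for general $t$ gives $\|\Delta(t)\|\le Cm^2\iota(1+|t|\|B\|)$. This proves (8).

*Step 4: the mean.* Take $t=0$ and $R=B(I+\beta B)^{-1}$. Then $\|R_{i\bullet}\|\le2\|B_{i\bullet}\|$. Because $B_{ii}=0$, also $|R_{ii}|\le2\beta\|B_{i\bullet}\|^2$. Sum (10) over an orthonormal eigenbasis $u=v$ of $R$ in $\mathbf 1^\perp$, weighted by the eigenvalues:
$$\mathbb E_\beta\sum_i\Big\{\Big(1-\frac2N\Big)s_i(Rs)_i-2R_{ii}+\frac{s^\top Rs}N\Big\}e^{y_i}=0.$$
Up to errors $O(m^2\sqrt\iota)$ in $L^1$, the three sums equal $s^\top Rs+2\beta s^\top RBs$, $-2\operatorname{tr}R$ and $s^\top Rs$. The first two estimates follow from (6) and (11). The third follows from $\|s^\top Rs\|_2\le C\sqrt N$ and
$$\Big\|\sum_i(e^{y_i}-1)\Big\|_2=\Big\|4\beta Q+\sum_i\omega(y_i)\Big\|_2\le Cm^2.$$
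The three main terms add up to $4Q-2\operatorname{tr}R$, which proves (9). ∎

**Lemma 7.3 (Smoothness of the criterion).** *Let $\phi^*(t)=\sup_{w\in\mathbb R^N}|\mathbb E_\beta e^{-\mathrm itQ+\mathrm iw^\top s}|$.*

*(a) If $1\le|t|\le\epsilon^{-1/5}$, then $\phi^*(t)\le C|t|^{-1/4}$.*

*(b) If $1\le\sigma\le\min(|t|,\sqrt r)$ and $\sigma^3|t|\epsilon\le1$, then $\phi^*(t)\le Ce^{-c\sigma^2}$.*

*(c) For each $C_2$ there is $c_1>0$ with the following property. If $0<\eta<1$, $|x-\mathbb E_\beta Q|\le C_2$ and $r\ge r_0(\eta,C_2,\kappa')$, then $\mathbb P_\beta(|Q-x|\le\eta)\ge c_1\eta$.*

*Proof. Step 1: conditionally independent signs.* Choose disjoint pairs of units $(i_k,j_k)$, namely $\lfloor N/4\rfloor$ row pairs and $\lfloor N/4\rfloor$ column pairs. Let $f_k=e_{i_k}-e_{j_k}$, and let $A_{kl}=f_k^\top Bf_l$ for a row pair $k$ and a column pair $l$.

For a uniformly random choice of pairs, the zero row sums of $B$ give
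$$\mathbb EA_{kl}^2=\frac4{N(N-1)}+\frac8{N(N-1)(N-2)}+\frac8{N(N-1)(N-2)(N-3)}.$$
We can therefore fix the pairs so that $\|A\|_F^2\ge1/9$. We also have $\|A\|\le2\|B\|$, $\|A\|_F\le2$ and $\sum A_{kl}^4\le C\epsilon^2$. Every row and column of $A$ has squared norm at most $8\iota$.

Let $J=(\kappa'+1)I-\beta B$ and $\xi=Js+J^{1/2}\xi_0$, where $\xi_0$ is an independent standard Normal vector. Given $\xi$, the law of $s$ is proportional to $e^{\xi^\top s}$ on balanced assignments. Let $\mathcal F$ be generated by $\xi$, the sums $s_{i_k}+s_{j_k}$ and the unpaired signs. Given $\mathcal F$, the variables $\zeta_k=(s_{i_k}-s_{j_k})/2$ are independent, with variances
$$\alpha_k=\tfrac12(1-s_{i_k}s_{j_k})\operatorname{sech}^2(\xi_{i_k}-\xi_{j_k}).$$

*Step 2: enough variance remains.* Let $G=\sum_{k,l}\alpha_k\alpha_lA_{kl}^2$. We claim that
$$\mathbb P_\beta(G<c)\le Ce^{-c/\sqrt\iota}.\tag{13}$$

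Fix two pairs and add four other units at random. Since $N\ge1/\iota$ is large, the eight signs sum to zero with probability at least $1/20$. For each of the eight units $i$, consider $\beta\sum_jB_{ij}s_j$, with $j$ running over the remaining units. By (6), these eight quantities lie in $[-1,1]$ except with probability $Cc_0^2\le1/40$.

Given the eight units, both events are determined by the remaining signs. When both hold, every balanced pattern on the eight units has conditional probability at least $c$. So with probability at least $c$, each of the two pairs has opposite signs. As $\mathbb E_\beta\xi_i^2\le C$, this gives $\mathbb E_\beta\alpha_k\alpha_l\ge c$, and hence $\mathbb E_\beta G\ge c$.

Let $\mu_j$ be the squared norm of the row or column of $A$ to which unit $j$ belongs, with $\mu_j=0$ for an unpaired unit. Then $\sum_j\mu_j^2\le C\iota$. Regard $G$ as a function of $(s,\xi)$. Reversing $s_j$ alone changes it by at most $\mu_j$, and
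$$|\partial G/\partial\xi_j|\le C\mu_j,\qquad|w^\top(\nabla_\xi^2G)w|\le C\sum_j\mu_jw_j^2.$$
With $\xi_0$ held fixed, it follows that
$$|D_iG|\le\mu_i+2|(J\nabla_\xi G)_i|+C\sum_jJ_{ij}^2\mu_j.$$
Both $J$ and $(J_{ij}^2)$ have bounded norm, so $\sum_i(D_iG)^2\le C\iota$. Moreover, $G$ is $C\sqrt\iota$-Lipschitz in $\xi_0$. Gaussian concentration in $\xi_0$, and Lemma 7.1 applied to $\mathbb E[G\mid s]$, prove (13).

In (a) and (b), the right side of (13) is at most a constant times the claimed bound. We may therefore condition on $\mathcal F$ and assume $G\ge c$.

*Step 3: comparison with Poisson variables.* Write $\zeta$ and $\zeta'$ for the row and column variables. Then $Q$ is $\zeta^\top A\zeta'$ plus a function of $\zeta$ plus a function of $\zeta'$. With $\theta=4|t|$, two applications of Cauchy–Schwarz give
$$\big|\mathbb E_\beta[e^{-\mathrm itQ+\mathrm iw^\top s}\mid\mathcal F]\big|^4\le\mathbb Ee^{\mathrm i\theta\pi^\top A\pi'}.\tag{14}$$
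The coordinates of $\pi$ and $\pi'$ are independent, and each is half the difference of two independent copies of the corresponding $\zeta_k$.

Put $q=\sigma/\theta\le1/4$, taking $\sigma=|t|$ in case (a). The characteristic function of $\pi_k$ satisfies
$$0\le1-\tfrac12\alpha_k(1-\cos x)\le\exp\{-q\alpha_k(1-\cos x)\}.$$
The right side is the characteristic function of the difference of two independent Poisson variables with mean $q\alpha_k/2$. So the right side of (14) can only increase if we replace first $\pi$ and then $\pi'$ by such differences. After this replacement it equals $\mathbb Ee^{-\Xi}$, where
$$\Xi=q\sum_k\alpha_k(1-\cos x_k),\qquad x_k=\theta(A\pi')_k.$$
The second and fourth cumulants of $\pi'_l$ both equal $q\alpha_l$. Hence $\Xi_0=\frac q2\sum_k\alpha_kx_k^2$ satisfies
$$\mathbb E\Xi_0=\frac{\sigma^2G}2,\qquad\mathbb E|\Xi-\Xi_0|\le\frac q{24}\sum_k\mathbb Ex_k^4\le C\sigma^2(\sigma\theta\epsilon+\theta^2\epsilon^2).\tag{15}$$

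*Step 4: proof of (a).* Replacing $\Xi$ by $\Xi_0$ amounts to replacing $\pi$ by a Normal vector with the same covariance. By (15), this costs at most $Ct^4\epsilon\le C/|t|$. The same argument then replaces $\pi'$. With $\tilde A_{kl}=\sqrt{\alpha_k\alpha_l}A_{kl}$, the resulting expectation is
$$\det(I+t^2\tilde A^\top\tilde A)^{-1/2}\le(1+t^2G)^{-1/2}\le C/|t|.$$
Together with (14), this proves (a).

*Step 5: proof of (b).* We may assume that $\sigma$ exceeds a large constant, so that (15) gives $\mathbb E\Xi\ge c\sigma^2$.

We use two facts about a function $F$ of independent Poisson variables with means $n_j$. Let $\partial_jF$ be the change in $F$ when the $j$-th variable increases by one. Suppose that $|\partial_jF|\le b$ and $\sum_jn_j(\partial_jF)^2\le v$ everywhere. Then $\operatorname{Var}F\le v$ by the Poisson Poincaré inequality, and
$$\mathbb P(F<\mathbb EF-y)\le\exp\Big\{-\frac y{2b}\log\Big(1+\frac{by}v\Big)\Big\}\tag{16}$$
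by Wu (2000, Proposition 3.1).

Let $a_k=\alpha_k\sin x_k$, so that $q\|a\|^2\le2\Xi$. Changing $\pi'_l$ by $\pm1$ changes $\Xi$ by at most
$$\sigma|(A^\top a)_l|+\tfrac12\sigma\theta\|A_{\bullet l}\|^2.$$
For $F=\sqrt{1+\Xi}$ we have $|\partial_jF|\le|\partial_j\Xi|/F$. Therefore
$$|\partial_jF|\le C(\sqrt{\sigma\theta\iota}+\sigma\theta\iota)\le\frac C\sigma,\qquad\sum_jn_j(\partial_jF)^2\le C\Big(\frac{\sigma^2}r+\sigma^3\theta\iota\Big)\le C.$$
It follows that $(\mathbb EF)^2\ge\mathbb E\Xi-C\ge c\sigma^2$, and (16) gives $\mathbb P(F<\mathbb EF/2)\le e^{-c\sigma^2}$. Hence $\mathbb Ee^{-\Xi}\le Ce^{-c\sigma^2}$, which proves (b).

*Step 6: proof of (c).* Let $\bar\zeta_k=\zeta_k-\mathbb E_\beta[\zeta_k\mid\mathcal F]$. Each $\zeta_k^2$ is $\mathcal F$-measurable, so
$$Q-\mathbb E_\beta[Q\mid\mathcal F]=\sum_kg_k\bar\zeta_k+\sum_{k<l}(f_k^\top Bf_l)\bar\zeta_k\bar\zeta_l,$$
where the sums now run over all pairs. Here $g_k$ is the conditional mean of $\sum_{j\ne i_k,j_k}(B_{i_kj}-B_{j_kj})s_j$. By (6), $\sum_k\mathbb E_\beta|g_k|^3\le C\sqrt\iota$.

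By (6), (13) and Markov's inequality, with probability at least $1/2$,
$$\operatorname{Var}_\beta(Q\mid\mathcal F)\ge G\ge c,\qquad\mathbb E_\beta[(Q-x)^2\mid\mathcal F]\le C,\qquad\sum_k|g_k|^3\le C\sqrt\iota.$$
On this event, replace the bounded variables $\bar\zeta_k$ one at a time by Normal variables with the same variances. For a test function with third derivative bounded by one, the total error is at most
$$C\Big(\sum_k|g_k|^3+\sum_i\|B_{i\bullet}\|^3\Big)\le Cr^{-1/2}.$$
The quadratic part of the resulting Gaussian polynomial has operator norm $O(r^{-1/2})$. Its cumulant of order $j\ge3$ is therefore $O_j(r^{-(j-2)/2})$.

Thus, uniformly on this event, the standardized conditional law of $Q$ tends to $\mathcal N(0,1)$ as $r\to\infty$. A Normal law with the same conditional mean and variance gives mass at least $c\eta$ to $[x-\eta,x+\eta]$. This proves (c). ∎

### 7.3 Proof of Theorem 4.1

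By Lemma 4.2, the acceptance event is $\{Q\le x_0\}$ for some $x_0$, and $d(b)=\mathbb P_0(Q+b\chi_2^2/2\le x_0)/p$. We always have $\mathcal E\le C/p$, so in (i) we may assume that $\epsilon$ is small. In (ii) this follows from (4). Then $x_0\le C$, by (6) and $p\le1/2$.

*Step 1: Fourier inversion.* Let $\varphi_T$ be the probability density proportional to $\{\sin(Tx/4)/x\}^4$. Its Fourier transform vanishes outside $[-T,T]$. If $f$ has total variation at most $2$, then
$$|f-f*\varphi_T|(x)\le C\int(1+T|x-y|)^{-3}\,|df|(y).$$
For a finite positive measure $\nu$, write $\hat\nu(t)=\int e^{-\mathrm itx}d\nu$. The inequality of Esseen (1968) states that $\sup_x\nu[x,x+1/T]\le CT^{-1}\int_{-T}^T|\hat\nu|$. Consequently,
$$\int|f-f*\varphi_T|\,d\nu\le\frac CT\int_{-T}^T|\hat\nu(t)|\,dt.\tag{17}$$
Take an admissible $\beta\ge1/8$ and $f(x)=e^{\beta(x-x_0)}1_{x\le x_0}$. Then
$$\int f\,d\nu=\frac1{2\pi}\int_{-T}^T\frac{e^{\mathrm itx_0}\hat\varphi_T(t)\hat\nu(t)}z\,dt+O\Big(\frac1T\int_{-T}^T|\hat\nu(t)|\,dt\Big).\tag{18}$$
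Put $\Pi=\mathbb E_\beta f(Q)=pe^{-\beta x_0}/Z(\beta)$.

Let $(b_k,u_k)$ be orthonormal eigenpairs of $B$. For a unit vector $u$, define the positive measures
$$\nu_u(dx)=\mathbb E_\beta[(u^\top s)^2;Q\in dx],\qquad\nu'_u(dx)=\frac{e^{-\beta x}}{Z(\beta)}\sum_k(u^\top u_k)^2\,\mathbb P_0(Q+b_k\chi_2^2/2\in dx).$$
The integrals of $f$ against them are $\Pi\,\mathbb E_0[(u^\top s)^2\mid Q\le x_0]$ and $\Pi\,u^\top d(B)u$. Their transforms are $u^\top\Psi(t)u$ and $\phi(t)\,u^\top(I+zB)^{-1}u$.

Apply (18) to both measures, and use $|\hat\nu_u|\le|\hat\nu_u-\hat\nu_u'|+2|\phi|$. For $T\ge\beta$ this gives
$$\Pi\,\mathcal E\le C\sup_{u\perp\mathbf 1,\ \|u\|=1}\int_{-T}^T\frac{|\hat\nu_u-\hat\nu'_u|}{|z|}\,dt+\frac CT\int_{-T}^T|\phi|\,dt.\tag{19}$$

*Step 2: proof of (i).* If $\beta\le\epsilon^{-1/5}$, take $T=\epsilon^{-1/5}$. Then (8), Lemma 7.3(a) and (19) give
$$\Pi\,\mathcal E\le C(T^3\epsilon+T^{-1/4})\le C\epsilon^{1/20}.\tag{20}$$
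The value $\beta=1/8$ is admissible with $\kappa'=1$, and for it $\Pi\ge cp$ by (7). This proves (i).

*Step 3: choice of the tilt for (ii).* Let
$$\psi(x)=\log(1+x)-\frac x{1+x}=x^2\int_0^1\frac{y\,dy}{(1+xy)^2}.$$
Choose $\kappa'$ with $\psi(\kappa')=4\kappa$, and put $\bar\beta=\kappa'\sqrt{\ell/\kappa}\ge1$. The constant $c$ in (4) is chosen after all the other constants. If it is small enough, every $\beta\le\bar\beta$ is admissible.

Suppose that $x_0\le\mathbb E_{\bar\beta}Q$. Chernoff's inequality and (9) would then give
$$\log\frac1p\ge\int_0^{\bar\beta}(\mathbb E_\beta Q-\mathbb E_{\bar\beta}Q)\,d\beta\ge\frac12\sum_k\psi(\bar\beta b_k)-C\bar\beta^3\sqrt\iota\ge2\ell-C\ell\sqrt{\ell\epsilon}\ge\ell.$$
The third inequality uses $\bar\beta b_k\le\kappa'$ and the fact that $\psi(x)/x^2$ is decreasing. This contradicts $\ell=\log(e/p)$, so $x_0>\mathbb E_{\bar\beta}Q$.

If $x_0\le\mathbb E_{1/8}Q$, choose $\beta\in[1/8,\bar\beta]$ with $\mathbb E_\beta Q=x_0$. Otherwise choose $\beta=1/8$. In both cases,
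$$1/8\le\beta\le C\sqrt\ell,\qquad|x_0-\mathbb E_\beta Q|\le C.\tag{21}$$

*Step 4: the size of $\Pi$.* We may assume that $r$ exceeds a large constant. Otherwise $1/p\le C$ by (4), and $r<C_1L$ because $\epsilon$ is small, so (i) gives the claim.

Put $\sigma_0^2=\min(r,C_1L)$. Take $T=1/(\sigma_0^3\epsilon)$ if $r\ge C_1L$, and $T=r$ otherwise. Lemma 7.3(b) gives
$$\phi^*(t)\le Ce^{-c\min(|t|,\sigma_0)^2}\qquad(|t|\le T).\tag{22}$$
Choose $C_1$ so that $e^{-cC_1L}\le\epsilon^6$ for the constant $c$ in (22). In both cases,
$$\int_{-T}^T(1+|t|)^3|\phi(t)|\,dt\le C.\tag{23}$$

Let $\varrho$ be the density obtained by convolving the $\mathbb P_\beta$-law of $Q$ with $\varphi_T$. By (23), $\varrho$ and $|\varrho'|$ are bounded by $C$. By Lemma 7.3(c), the interval $[x_0-2\eta,x_0+2\eta]$ has $\varrho$-mass at least $c_1\eta/2$ once $r$ and $T$ are large. Fix $\eta$ small in terms of $c_1$ and the bound on $\varrho'$. Then
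$$\varrho\ge c\quad\text{on }[x_0-2\eta,x_0+2\eta].\tag{24}$$

By (17), $\Pi=\int f\varrho+O(1/T)$. The ratio $\beta/T$ is at most $C\sqrt\epsilon L^{3/2}$ in the first case and $\kappa'/\sqrt r$ in the second, so it is as small as needed. Hence
$$c/\beta\le\Pi\le C/\beta.\tag{25}$$

*Step 5: proof of (ii).* If $r<C_1L$, then $\beta\le C\sqrt L$. Now (20) and (25) give $\mathcal E\le C\sqrt L\,\epsilon^{1/20}\le C\epsilon^{1/21}$.

Suppose instead that $r\ge C_1L$. For $U=u^\top s$ and $\vartheta>0$,
$$|U^2-2(1-\cos\vartheta U)/\vartheta^2|\le\vartheta^2U^4/12.$$
Thus $|\hat\nu_u|\le4\phi^*/\vartheta^2+C\vartheta^2$, and optimizing over $\vartheta$ gives $|\hat\nu_u|\le C\sqrt{\phi^*}$. By (22), both transforms are $O(\epsilon^3)$ for $\sigma_0\le|t|\le T$.

For $|t|\le\sigma_0$ we have $|t|\|B\|\le1$, so (8) bounds their difference by $C|z|^2\iota$. Substituting into (19) and using (21), (23) and (25),
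$$\mathcal E\le C\beta\{\iota\sigma_0(\beta+\sigma_0)+\epsilon^2+\sigma_0^3\epsilon\}\le C\ell\epsilon L^{3/2}.\qquad∎$$

### 7.4 Proof of Theorem 4.2

Keep $\beta$ and $T$ from Steps 3 and 4. By (7), (21) and (25),
$$p=\Pi Z(\beta)e^{\beta x_0}\ge(c/\beta)e^{-C\beta^2}.$$
Hence $c\sqrt\ell\le\beta\le C\sqrt\ell$, and $\beta/T\le C\delta$.

(a) Let $\mathcal I$ be the open interval between $x_0$ and $x_0-b$. Since $|b|\le r^{-1/2}\le2\eta$, (17) and (24) give $\mathbb P_\beta(Q\in\mathcal I)\ge c|b|-C/T$. Also $\mathbb P(\chi_2^2\ge2)=1/e$ and $\beta|b|\le\kappa'$. Therefore
$$\operatorname{sign}(b)\{1-d(b)\}\ge\frac{\mathbb P_0(Q\in\mathcal I)}{ep}\ge\frac{e^{-1-\kappa'}\,\mathbb P_\beta(Q\in\mathcal I)}\Pi\ge c\beta|b|-\frac{C\beta}T.$$

(b) Choose $i$ with $\|B_{i\bullet}\|^2=\iota$. Since $B_{ii}=0$,
$$g(z):=\{(I+zB)^{-1}\}_{ii}=1+z^2\{B(I+zB)^{-1}B\}_{ii}.$$
So $g(\beta)\ge1+\beta^2\iota/(1+\kappa')$, and differentiation gives $|g(z)-g(\beta)|\le C\beta\iota(1+|t|)^3$.

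Apply (18) to $\nu'_{e_i}$ and to the $\mathbb P_\beta$-law of $Q$. By (23),
$$\Pi\,|d(B)_{ii}-g(\beta)|\le C(\iota+1/T).$$
It follows that $\{Pd(B)\}_{ii}=d(B)_{ii}-1/N\ge1+c\ell\iota-C\delta$. The conditional variance of $s_i$ is exactly $1$, which proves (b). ∎

### 7.5 Proof of Theorem 4.3

Both $k\mapsto w_k$ and $d$ are nonincreasing, so Lemma 4.1 gives the ordering of the factors. Also,
$$w\,d(w)=\frac1{2p}\int_0^\infty\mathbb P(M_\lambda\le a_\lambda-y)\,e^{-y/(2w)}\,dy$$
is increasing in $w>0$. Hence the eigenvalues $\lambda_kd_{k,\lambda}=(\lambda_k+\lambda)w_kd(w_k)$ of (1) are nonincreasing in $k$.

Among events of probability $p$, the conditional mean of $M_\lambda$ is minimized by $\{M_\lambda\le a_\lambda\}$, uniquely up to null sets. The $w_k$ are not all equal, so the Mahalanobis acceptance region differs from this event on a set of positive probability. Therefore $\sum_kw_kd_{k,\lambda}<v_a\sum_kw_k$.

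For every $j\le K$, it follows that
$$\frac{\sum_{k\le j}\lambda_kd_{k,\lambda}}{\sum_{k\le j}\lambda_k}\le\frac{\sum_k\lambda_kd_{k,\lambda}}{\sum_k\lambda_k}\le\frac{\sum_kw_kd_{k,\lambda}}{\sum_kw_k}=:v^*<v_a.$$
The first inequality uses the ordering of the factors. The second is Chebyshev's sum inequality with weights $w_k$, for the oppositely ordered sequences $\lambda_k+\lambda$ and $d_{k,\lambda}$.

So for every $j$, the sum of the $j$ largest eigenvalues of (1) is at most that of $v^*\Sigma$. Ky Fan's dominance theorem gives the same inequality in every unitarily invariant norm. ∎

### 7.6 Proof of Proposition 5.1

We may assume that $N$ is large. Multiplying $X$ on the left by an orthogonal matrix that fixes $\mathbf 1$ preserves its law and does not change $\Sigma$. Given $\Sigma$, the matrix $H_0$ is therefore a uniformly random rotation, within $\mathbf 1^\perp$, of a matrix whose eigenvalues $\omega_1,\dots,\omega_{N-1}$ sum to zero.

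For fixed $x\perp\mathbf 1$ and $j=1,2$, the variable $x^\top H_0^jx$ has the law of $\|x\|^2\sum_k\omega_k^jZ_k^2/\sum_kZ_k^2$. Apply Bernstein's inequality, with a union bound over $x=Pe_i$ and $x=P(e_i+e_{i'})$. With probability at least $1-C/N$,
$$\max_{i,j}|(H_0)_{ij}|\le\Delta:=\frac{C\log N}N\|H_0\|_F,\qquad\max_i\|(H_0)_{i\bullet}\|^2\le\frac{C\log N}N\|H_0\|_F^2.$$

The linear map (3) sends $P$ to zero, so it sends $H_0$ to $B$. Thus $B-H_0$ has diagonal entries of size at most $\Delta$ and other entries of size at most $C\Delta/N$. Hence $\|B-H_0\|\le C\Delta$ and $\|B\|_F\ge\|H_0\|_F/2$.

The bound on $\epsilon$ now follows from $(\sum B_{ij}^4)^{1/2}\le\|B\|_F\max|B_{ij}|$. Finally, $b_-\le\bar h+C\Delta$ and $\|H_0\|_F^2\ge(N-1-K)\bar h^2$, which give the bound on $r_-$. ∎
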